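# Projected least squares cannot be reproducibly wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every physical estimator of a quantum state is biased, so independent tomography runs might agree with each other and still be far from the truth. We prove that this does not happen for projected least squares (PLS). Seven times the trace-norm spread of a few independent PLS estimates is a valid confidence radius. The statement is non-asymptotic, and the factor seven holds for every state, dimension and tomographically complete measurement. For 2-designs and Pauli measurements in dimension $d$, order $d\log^2 d$ samples per run suffice. We also determine the error of PLS at each individual state up to universal constants, which shows that the radius has optimal size. Maximum likelihood and constrained least squares lack this property: their error can exceed their spread by a factor of order $\sqrt d$. The proofs combine a reflection inequality for the projection onto state space with an approximate symmetry of sums of random matrices.

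## I. Introduction

Quantum state tomography turns measurement counts into an estimate of a density matrix. The simplest check on such an estimate is to repeat the experiment and compare the results. This check sees only fluctuations, and positivity forces every physical estimator to have a bias as well [1]. Error bars based on resampling therefore come without general guarantees [2].

Rigorous confidence regions are built differently. Some are derived from the likelihood function [3, 4]. Others come from concentration inequalities and have a size that is fixed in advance [5, 6]. Carpentier, Eisert, Gross and Nickl [7] construct asymptotic trace-norm regions that adapt to the rank, for measurements with a restricted isometry property. Guţă, Kahn, Kueng and Tropp [8] equip *projected least squares* (PLS) with a radius that depends on the spectrum of the estimate and on a worst-case variance, computed separately for each measurement.

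The argument in [8] suggests that a PLS estimate carries information about its own error. This leads to the question we study: *if independent PLS estimates agree, must they be correct?*

In trace distance the answer is yes, up to a factor of seven. The resulting error bar needs no rank, variance bound or tuning parameter. To our knowledge, it is the first trace-norm confidence radius that provably matches the actual error of its estimator at every state and for every measurement.

### A. Background and procedure

Let $\rho$ be a state in dimension $d\ge2$. The least-squares estimator from $n$ separately measured copies is an unbiased average of independent hermitian matrices $X_i\in\mathbb H_d$ [8]. We write

$$\hat L_n=\rho+N,\qquad N=\sum_{i=1}^nY_i,\qquad Y_i=\tfrac1n\,(X_i-\mathbb EX_i).$$

The PLS estimator is $\hat\rho_n=\Pi(\hat L_n)$, where $\Pi$ returns the nearest state in Frobenius norm. Adding a multiple of $\mathbb I$ does not affect $\Pi$, so we may assume $\operatorname{tr}Y_i=0$.

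The projection has the form $\hat\rho_n=(\hat L_n-x\mathbb I)_+$ [9], where $A_\pm\succeq0$ denote the positive and negative parts of $A$. Equivalently,

$$\rho+N=\hat\rho_n+x\mathbb I-Z,\qquad Z\succeq0,\quad Z\hat\rho_n=0. \tag{1}$$

Taking the trace gives $x=\operatorname{tr}Z/d\ge0$.

Three numbers describe the noise: an almost sure bound $b>0$ on all $\|Y_i\|_\infty$, and

$$\tau=\frac1d\,\mathbb E\|N\|_1,\qquad v^2=\max_{A\in\mathbb H_d,\ \|A\|_2=1}\operatorname{Var}[\operatorname{tr}AN].$$

We will require that a single shot is small compared with the mean absolute eigenvalue $\tau$ of the noise. Throughout, $C$ and $c$ are positive universal constants that may change from line to line. Subscripts indicate dependence on a parameter.

> **Error bars from repetition**
> - Split the experiment into $K+1$ independent, identical runs of $n$ samples.
> - Compute their PLS estimates $\hat\rho^{(0)},\dots,\hat\rho^{(K)}$.
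> - Report $\hat\rho^{(0)}$ with radius $7D_K$, where $D_K=\max_j\|\hat\rho^{(j)}-\hat\rho^{(0)}\|_1$.

## II. Results

### A. Confidence regions from repetition

The first theorem says that PLS cannot concentrate around any state other than the true one.

**Theorem 1 (No reproducible error).** *Fix a state $\omega\neq\rho$ and set*

$$p=\Pr\Big[\|\hat\rho_n-\omega\|_1\le\tfrac17\|\rho-\omega\|_1\Big].$$

*(a) For every $\eta>0$, the condition $\tau\ge C_\eta\, b\log(2d)$ implies $p\le\frac12+\eta$.*

*(b) The condition $\tau\ge Cb\log(2d)$ implies $p\le C\exp\big(-c\min\{\tau^2/v^2,\ \tau/b\}\big)$.*

**Corollary 1 (Confidence region).** *Let $\bar p$ be either bound from Theorem 1. Under the corresponding condition,*

$$\Pr\big[\|\hat\rho^{(0)}-\rho\|_1>7D_K\big]\le\bar p^{\,K}.$$

To see this, condition on $\omega=\hat\rho^{(0)}$. Failure requires each of the other $K$ runs to realize the event in Theorem 1. Three consequences deserve mention.

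(i) *Few runs are needed.* With $\eta=1/6$, the failure probability is at most $(2/3)^K$ for any measurement. For 3-designs and Pauli measurements in high dimension, part (b) shows that two runs suffice (Section III).

(ii) *Bias never dominates.* Choose $\omega=\mathbb E\hat\rho_n$ and $\eta=1/6$. Markov's inequality gives

$$\|\mathbb E\hat\rho_n-\rho\|_1\le21\,\mathbb E\|\hat\rho_n-\mathbb E\hat\rho_n\|_1 .$$

(iii) *Small samples are also covered.* Enlarging the radius by an observable term removes the condition on $\tau$ from part (a). See Theorem 4 in the appendix.

Confidence sets from independent batches are familiar in statistics, notably the HulC [10]. That method requires control of the estimator's median bias. Theorem 1 supplies a substitute for PLS.

*Proof sketch for Theorem 1.* The mechanism is clearest in the following deterministic inequality.

**Proposition 1 (Reflection inequality).** *Let $N$ be traceless and hermitian, $\rho_1=\Pi(\rho+N)$ and $\rho_2=\Pi(\rho-N)$. Then*

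$$\big\|\rho-\tfrac12(\rho_1+\rho_2)\big\|_1\le2\,\|\rho_1-\rho_2\|_1 .$$

It follows that $\|\rho-\omega\|_1\le5\max_j\|\rho_j-\omega\|_1$ for every $\omega$. If $N$ and $-N$ had the same law, this would prove part (a).

Counting noise is not symmetric, however. We therefore show that the event in Theorem 1 forces a single *odd* function of $N$ to be substantially negative. This function is built from partial sums of eigenvalues. A Lindeberg argument shows that its sign is nearly balanced, even for $n\ll d^2$. ∎

### B. The error of PLS at every state

Let $\|N\|_{(r)}$ be the sum of the $r$ largest singular values of $N$. Let $\sigma_r(\rho)$ be the sum of all but the $r$ largest eigenvalues of $\rho$. Define

$$\mathcal R=\min_{r\in\{0,\dots,d\}}\big\{\mathbb E\|N\|_{(r)}+\sigma_r(\rho)\big\}.$$

**Theorem 2 (Two-sided error formula).** *We always have $\mathbb E\|\hat\rho_n-\rho\|_1\le4\mathcal R$. If $\tau\ge Cb\log(2d)$, then also*

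$$\Pr\big[\|\hat\rho_n-\rho\|_1\ge c\,\mathcal R\big]\ge\tfrac14 .$$

Up to constants, the error thus depends only on the spectra of the state and of the noise. The relative position of their eigenvectors plays no role.

The upper bound is a modest refinement of [8, Prop. 1], which has $r\|N\|_\infty$ in place of $\|N\|_{(r)}$. The main content is the lower bound. Earlier optimality results concern the worst case over a class of states [8, 11, 12], and the sharp asymptotics for PLS in [13] concern the uniform POVM.

Theorem 2 shows that our error bar has the right size. The triangle inequality gives $\mathbb ED_K\le4(K+1)\mathcal R$. Conversely, any ball centered at $\hat\rho_n$ with coverage at least $7/8$ has expected radius at least $c\mathcal R/8$, even if that radius is chosen with knowledge of $\rho$. Splitting the data also costs little: by Jensen's inequality, pooling two runs reduces $\mathcal R$ by at most a factor of two.

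## III. Algorithmic considerations

Each sample enters one least-squares estimate. Computing the error bar then takes $2K+1$ eigenvalue decompositions.

The table gives the noise parameters for the measurements of [8], valid for all states and $n\ge d$. In each case we can take $b=2d/n$. For Pauli measurements, $d=2^k$ and the samples are divided equally among the settings.

| Measurement | $n\tau^2$ is at least | $nv^2$ is at most |
|---|---|---|
| 2-designs | $d/14$ | not used |
| 3-designs (stabilizer states, uniform POVM) | $d/14$ | $3$ |
| Pauli observables | $d^2/28$ | $d$ |
| Pauli bases | $(25/12)^k/44$ | $2^k$ |

Theorems 1 and 2 therefore apply to all of these once $n\ge C_\eta\, d\log^2(2d)$. With only two runs,

$$\Pr\Big[\|\hat\rho^{(0)}-\rho\|_1>7\,\|\hat\rho^{(0)}-\hat\rho^{(1)}\|_1\Big]\le C\,\mathrm e^{-c\min\{d_*,\,\sqrt{n/d}\}} .$$

Here $d_*=d$ for 3-designs and Pauli observables, and $d_*=(25/24)^k$ for Pauli bases.

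For an arbitrary tomographically complete POVM with $\|X_i\|_\infty\le R$, the theorems apply once $n\ge C_\eta\, dR^2\log^2(2d)$.

The radius adapts to more than the rank. Measure a Haar-random pure state in Pauli bases. For fixed $K$, our radius is $O(\sqrt{k\,2.5^k/n})$ on average, whereas the radius in [8] is at least of order $\sqrt{k\,3^k/n}$. The gain is exponential in the number of qubits. Appendix E proves the claims of this section.

## IV. Comparison with other estimators and norms

The numerical benchmarks in [8] are maximum likelihood and the least-squares fit over the set of states. Neither satisfies Corollary 1 with any dimension-free constant.

**Theorem 3 (Reproducible errors).** *Fix $K\ge1$ and $\delta>0$. In every sufficiently large dimension there are a pure state $\rho$ and a tomographically complete POVM with the following property. For either of these two estimators and all sufficiently large $n$, independent runs obey*

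$$\Pr\Big[\|\hat\rho^{(0)}-\rho\|_1> c_{K,\delta}\sqrt d\;D_K\Big]\ge1-\delta .$$

The choice of norm matters too. Let $d=2q+1$, $\rho=|0\rangle\langle0|$ and $N=0\oplus\mathbb I_q\oplus(-\mathbb I_q)$. Then $\rho_1$ and $\rho_2$ in Proposition 1 are maximally mixed on two coordinate subspaces that share only $|0\rangle$. In any Schatten norm with $p>1$, their distance $(2q)^{1/p}/(q+1)$ tends to zero. Their average stays at distance at least $1/2$ from $\rho$. Among Schatten norms, only the trace norm admits a dimension-free reflection inequality.

## V. Conclusion and outlook

For PLS, agreement between independent runs certifies accuracy in trace distance. The certificate has optimal size up to constants at each state. This gives a statistical reason to use PLS, in addition to its speed.

**Outlook.** We do not claim that the factor seven is sharp, and we have not evaluated the universal constants in the sample-size conditions. Explicit values would be useful in practice. The results assume an unbiased linear estimator, so they do not protect against miscalibrated detectors. It remains open whether the projection onto quantum channels obeys a similar reflection inequality.

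# Appendix

**Outline.** Section A proves two deterministic bounds for $\Pi$. Section B constructs the odd function mentioned in the proof sketch, and Section C shows that its sign is nearly balanced. Section D deduces Theorems 1 and 2. Section E treats concrete measurements, and Section F proves Theorem 3.

For real $0<s\le d$ and $M\in\mathbb H_d$, define the following maxima over hermitian $B$:

$$\kappa_s(M)=\max\{\operatorname{tr}BM:\ 0\preceq B\preceq\mathbb I,\ \operatorname{tr}B\le s\},$$

$$\|M\|_{(s)}=\max\{\operatorname{tr}BM:\ \|B\|_\infty\le1,\ \|B\|_1\le s\}.$$

The second definition agrees with the main text for integer $s$. We have

$$\kappa_s(M)\le\|M\|_{(s)}\le\kappa_s(M)+\kappa_s(-M),\qquad \tfrac sd\|M\|_1\le\|M\|_{(s)}\le s\|M\|_\infty .$$

We often use that $M\mapsto\operatorname{tr}M_+$ is monotone and subadditive, and equals $\frac12\|M\|_1$ for traceless $M$. The expression $\min(M,t)$ is meant spectrally.

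## A. Two bounds for the projection

*Proof of Proposition 1.* Let $x_j,Z_j$ be the quantities in (1) for $\rho_j$, and put $x=x_1+x_2$. Adding the two identities gives

$$Z_1+Z_2-x\mathbb I=\rho_1+\rho_2-2\rho\ \preceq\ \rho_1+\rho_2 . \tag{2}$$

The distance to be bounded equals $\operatorname{tr}(Z_1+Z_2-x\mathbb I)_+$. If $x=0$, then $Z_1=Z_2=0$ and we are done. Assume $x>0$.

Let $P_j$ project onto $\ker\rho_j$. Then $\operatorname{tr}P_j(\rho_1+\rho_2)\le\frac12\|\rho_1-\rho_2\|_1$. Set $Z_j'=\min(Z_j,x)\preceq xP_j$, and let $Q_j\preceq P_j$ be the spectral projector of $Z_j$ for eigenvalues above $x$. By (2),

$$\operatorname{tr}(Z_j-Z_j')=\operatorname{tr}Q_j(Z_j-x\mathbb I)\le\operatorname{tr}Q_j(\rho_1+\rho_2)\le\tfrac12\|\rho_1-\rho_2\|_1 .$$

Let $Q$ be the spectral projector of $Z_1'+Z_2'$ for eigenvalues above $x$. Then $Q\preceq(Z_1'+Z_2')/x\preceq P_1+P_2$. Using (2) again,

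$$\operatorname{tr}(Z_1'+Z_2'-x\mathbb I)_+\le\operatorname{tr}Q(\rho_1+\rho_2)\le\|\rho_1-\rho_2\|_1 .$$

Adding the three contributions proves the claim. ∎

**Lemma 1.** *For every $r\in\{0,\dots,d\}$, we have $\|\hat\rho_n-\rho\|_1\le4\|N\|_{(r)}+2\sigma_r(\rho)$.*

*Proof.* By (1), the matrix $\rho-\hat\rho_n$ is dominated by $x\mathbb I-N$. It is also dominated by $\rho$. Apply the first bound to its $j$ largest eigenvalues and the second to the rest:

$$\tfrac12\|\rho-\hat\rho_n\|_1\le jx+\|N\|_{(j)}+\sigma_j(\rho).$$

Let $q=\operatorname{rank}\hat\rho_n$. Tracing (1) over the range of $\hat\rho_n$ gives $qx\le\|N\|_{(q)}-\sigma_q(\rho)$. If $q<r$, take $j=q$. Otherwise take $j=r$ and use $rx\le\frac rq\|N\|_{(q)}\le\|N\|_{(r)}$. ∎

## B. Reduction to an odd function of the noise

Fix a state $\omega$ and $\epsilon>0$. Write $\Delta=\rho-\omega$ and

$$\mathcal E=\{E:\ 0\preceq E\preceq\mathbb I,\ \operatorname{tr}E\omega\le\epsilon\}.$$

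Call $W\in\mathbb H_d$ a *witness* if $\|W\|_\infty\le1$ and

$$\operatorname{tr}WE\le s:=\tfrac49\operatorname{tr}W\qquad\text{for all }E\in\mathcal E .$$

Witnesses form a convex set and have nonnegative trace. For $s>0$, consider the odd function

$$\Psi(M)=\tfrac98\big[\kappa_s(\Delta+M)-\kappa_s(\Delta-M)\big]-\operatorname{tr}WM . \tag{3}$$

**Lemma 2.** *Let $W$ be a witness with $s>0$, and put $f_\pm=\kappa_s(\Delta\pm N)$. If $\|\hat\rho_n-\omega\|_1\le2\epsilon$, then*

$$\Psi(N)\le\operatorname{tr}W\Delta+\tfrac{17}4\epsilon-\tfrac18(f_++f_-).$$

*Proof.* Set $\Gamma=\hat\rho_n-\omega$, so that $\operatorname{tr}\Gamma_\pm\le\epsilon$. Equation (1) reads $\Delta+N=\Gamma+x\mathbb I-Z$. In particular,

$$f_+\le\epsilon+sx. \tag{4}$$

Let $P$ project onto $\ker\hat\rho_n$. Then $\operatorname{tr}P\omega=-\operatorname{tr}P\Gamma\le\epsilon$. Put $B=(PWP)_+\preceq P$. Its support projector $E\preceq P$ lies in $\mathcal E$, so $\operatorname{tr}B=\operatorname{tr}WE\le s$.

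Now write $Z=(\hat\rho_n+\omega-2\rho)+x\mathbb I+(\Delta-N)$. Since $Z=PZP\succeq0$, $B\hat\rho_n=0$ and $\rho\succeq0$,

$$\operatorname{tr}WZ\le\operatorname{tr}BZ\le\epsilon+sx+f_- .$$

Combining this with (4),

$$\operatorname{tr}W(\Delta+N)=\operatorname{tr}W\Gamma+\tfrac94sx-\operatorname{tr}WZ\ \ge\ \tfrac54sx-f_--3\epsilon\ \ge\ \tfrac54f_+-f_--\tfrac{17}4\epsilon .$$

Finally, $\frac54f_+-f_-=\frac98(f_+-f_-)+\frac18(f_++f_-)$. ∎

**Lemma 3 (Existence of witnesses).**

*(a) If $\epsilon\le\frac49$, there are a witness $W_0\succeq0$ and an integer $1\le r\le\operatorname{tr}W_0$ with $\sigma_r(\omega)\le\frac94\epsilon$.*

*(b) If $\|\Delta\|_1=14\epsilon$, there is a witness $W$ with*

$$\operatorname{tr}W\Delta\le-\tfrac92\epsilon,\qquad s\ge\tfrac1{106},\qquad\|W\|_1\le210\,s .$$

*Proof.* (a) Choose $0<t\le\|\omega\|_\infty$ with $\operatorname{tr}\min(\omega,t)=\frac94\epsilon$, and set $W_0=\min(\omega,t)/t$. For $E\in\mathcal E$,

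$$\operatorname{tr}W_0E\le\epsilon/t=\tfrac49\operatorname{tr}W_0 .$$

Let $T$ be the spectral projector of $\omega$ for eigenvalues below $t$, and let $r=d-\operatorname{rank}T$. Then $1\le r\le\operatorname{tr}W_0$ and $\sigma_r(\omega)=\operatorname{tr}T\omega\le\frac94\epsilon$.

(b) Here $\epsilon\le\frac17$, so part (a) applies. Consider the convex cone

$$\mathcal C=\{\lambda(\mathbb I-\tfrac94E):\ \lambda\ge0,\ E\in\mathcal E\}.$$

Take $A=\lambda(\mathbb I-\frac94E)\in\mathcal C$ and set $G=\Delta-A$. The spectral projector $Q$ of $E$ for eigenvalues above $\frac49$ obeys $Q\preceq\frac94E$. Because $-\Delta\preceq\omega$,

$$\operatorname{tr}A_-=\operatorname{tr}QG-\operatorname{tr}Q\Delta\le\operatorname{tr}G_++\tfrac94\epsilon .$$

Hence $7\epsilon=\operatorname{tr}\Delta_-\le\operatorname{tr}A_-+\operatorname{tr}G_-\le\|G\|_1+\frac94\epsilon$. So $\Delta$ has trace-norm distance at least $\frac{19}4\epsilon$ from $\mathcal C$.

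By the separation theorem, some $W_1$ with $\|W_1\|_\infty\le1$ pairs nonnegatively with $\mathcal C$ and has $\operatorname{tr}W_1\Delta\le-\frac{19}4\epsilon$. The first property says that $W_1$ is a witness.

It remains to control the trace norm. For every projector $E\preceq T$ we have $\frac49E\in\mathcal E$. Therefore $\operatorname{tr}(TW_1T)_+\le\operatorname{tr}W_1$. Cauchy interlacing gives $\operatorname{tr}(W_1)_+\le r+\operatorname{tr}W_1$, and so

$$\|W_1\|_1\le2\operatorname{tr}W_0+\operatorname{tr}W_1 .$$

Set $W=(46W_1+W_0)/47$. Since $\operatorname{tr}W_0\Delta\le7\epsilon$, we get $\operatorname{tr}W\Delta\le-\frac92\epsilon$. Moreover, $\operatorname{tr}W\ge\frac1{47}$ and $\|W\|_1\le93\operatorname{tr}W$, which give the other two bounds. ∎

## C. Approximate symmetry of the noise

In this section, $\Psi$ is defined by (3) with arbitrary $\Delta\in\mathbb H_d$ and

$$\tfrac1{106}\le s\le d,\qquad\|W\|_\infty\le1,\qquad\|W\|_1\le210s .$$

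Write $\nu^2=\mathbb E\|N\|_{(s)}^2$ and $\ell=sb$. Then $\|Y_i\|_{(s)}\le\ell$ and $\nu\ge s\tau$.

### Step I: Smoothing

Stahl's theorem [14] states that, for hermitian $A$ and $B$,

$$\operatorname{tr}\mathrm e^{A+zB}=\int\mathrm e^{zy}\,\mathrm d\mu(y)$$

for a positive measure $\mu$ on $[\lambda_{\min}(B),\lambda_{\max}(B)]$. The third derivative in $z$ is thus bounded in modulus by $\|B\|_\infty$ times the second.

The idea of combining this theorem with Lindeberg's method is due to Tropp [15], who used it for the largest eigenvalue. We transfer the derivative bound to eigenvalue sums through the Fermi–Dirac free energy.

**Lemma 4.** *For each $\theta>0$ there is a smooth convex function $F$ on $\mathbb H_d$ such that*

$$0\le F-\kappa_s\le \frac s\theta\log\frac{2\mathrm ed}s .$$

*Along every line $z\mapsto M+zY$, its derivatives obey $|F'|\le\|Y\|_{(s)}$ and $|F'''|\le4\theta\|Y\|_\infty F''$.*

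*Proof.* Let $\Phi(A)=\operatorname{tr}\log(\mathbb I+\mathrm e^A)$ and $\phi(a)=1/(1+\mathrm e^{-a})$. We first show

$$|\mathrm D^3\Phi(A)[B,B,B]|\le2\|B\|_\infty\,\mathrm D^2\Phi(A)[B,B]. \tag{5}$$

Take $A=\operatorname{diag}(a_i)$. In terms of divided differences, the second and third derivatives are

$$\sum_{i,j}\phi[a_i,a_j]\,|B_{ij}|^2\qquad\text{and}\qquad2\sum_{i,j,k}\phi[a_i,a_j,a_k]\,B_{ij}B_{jk}B_{ki}.$$

The same formulas hold for $\operatorname{tr}\exp$, with $\exp$ in place of $\phi$. Put $p_i=\phi(a_i)$ and $q_i=1-p_i$. Then

$$\phi[a_i,a_j]=q_iq_j\exp[a_i,a_j]=p_ip_j\exp[-a_i,-a_j],$$

$$\phi[a_i,a_j,a_k]=q_iq_jq_k\exp[a_i,a_j,a_k]-p_ip_jp_k\exp[-a_i,-a_j,-a_k].$$

The first line is a direct computation. For the second, note that $p_iq_jq_k-q_ip_jp_k$ equals $p_i$ plus a symmetric function of $(p_i,p_j,p_k)$. That function drops out of the divided difference.

Define $B_1=(\sqrt{q_iq_j}\,B_{ij})$ and $B_2=(\sqrt{p_ip_j}\,B_{ij})$. Both have operator norm at most $\|B\|_\infty$. At $z=0$, the functions $\operatorname{tr}\mathrm e^{A+zB_1}$ and $\operatorname{tr}\mathrm e^{-A+zB_2}$ both have second derivative $\mathrm D^2\Phi[B,B]$. Their third derivatives differ by $\mathrm D^3\Phi[B,B,B]$. Stahl's theorem now gives (5).

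Write $\tilde M=M\oplus0_d$ and define

$$F(M)=\min_{y\in\mathbb R}\Big\{sy+\theta^{-1}\Phi\big(\theta(\tilde M-y\mathbb I)\big)\Big\}.$$

This function is convex. With $A=\theta(\tilde M-y\mathbb I)$, the unique minimizer solves $\operatorname{tr}\phi(A)=s$. It is smooth in $M$ by the implicit function theorem.

Any test matrix in the definition of $\kappa_s$ can be padded in the second block to have trace exactly $s$. Since $\Phi(A)\ge\operatorname{tr}A_+$, this gives $F\ge\kappa_s$. In the other direction, let $H$ be the binary entropy. Then

$$F(M)=\operatorname{tr}\phi(A)\tilde M+\theta^{-1}\operatorname{tr}H(\phi(A)).$$

The first term is at most $\kappa_s(M)$. By concavity, $\operatorname{tr}H(\phi(A))\le2d\,H(s/2d)\le s\log(2\mathrm ed/s)$.

Along a line, $F'=\operatorname{tr}\phi(A)\tilde Y$, so $|F'|\le\|Y\|_{(s)}$. Put $B=A'=\theta(\tilde Y-y'\mathbb I)$. Differentiating the constraint gives $\mathrm D^2\Phi[B,\mathbb I]=0$. Thus $y'=\operatorname{tr}\phi'(A)\tilde Y/\operatorname{tr}\phi'(A)$, and $\|B\|_\infty\le2\theta\|Y\|_\infty$. Because $B'$ is a multiple of $\mathbb I$, the same relation yields

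$$F''=\theta^{-1}\mathrm D^2\Phi[B,B],\qquad F'''=\theta^{-1}\mathrm D^3\Phi[B,B,B].$$

Apply (5) to finish. ∎

### Step II: Flipping signs

**Lemma 5.** *For every $u>0$,*

$$\Pr[\Psi(N)\le-u]\le\frac12+C\,\frac{\ell\log(2d)}u\Big(1+\frac\nu u\Big)^2 .$$

*Proof.* Choose $\theta=4s\log(2\mathrm ed/s)/u$, so that $\ell/u\le\theta b\le C\ell\log(2d)/u$. We may assume $\theta b\le1$, since the claim is otherwise trivial.

Replace $\kappa_s$ by $F$ in (3) to obtain a smooth odd function $\tilde\Psi$ with $|\tilde\Psi-\Psi|\le u/2$. Let $h$ be smooth and odd, with $|h|\le1$, $h=1$ on $(-\infty,-u/2]$, and $|h^{(j)}|\le Cu^{-j}$ for $j\le3$. Then $g=h\circ\tilde\Psi$ is odd and

$$2\Pr[\Psi(N)\le-u]-1\le\mathbb Eg(N).$$

Let $N_t=\sum_i\xi_iY_i$, where the $\xi_i$ are independent signs of mean $t\in[0,1]$, independent of the data. Then $N_1=N$ and $\mathbb Eg(N_0)=0$. Given the signs, $N_t$ is a difference of two partial sums of $N$. Jensen's inequality therefore gives $\mathbb E\|N_t\|_{(s)}^2\le4\nu^2$.

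Put $\Theta(M)=F(\Delta+M)+F(\Delta-M)$. Let $g_i,\psi_i,\vartheta_i$ be the restrictions of $g,\tilde\Psi,\Theta$ to the line $z\mapsto N_t-\xi_iY_i+zY_i$. As $Y_i$ is centered and independent of the other summands, $\mathbb Eg_i'(0)=0$. Taylor's theorem yields

$$\frac{\mathrm d}{\mathrm dt}\mathbb Eg(N_t)=\frac12\sum_i\mathbb E[g_i(1)-g_i(-1)]\le\sum_i\mathbb E\sup_{|z|\le1}|g_i'''(z)| .$$

Set $\beta_i=\vartheta_i''(0)$. Lemma 4 and Grönwall's inequality show that $\mathrm e^{-4}\beta_i\le\vartheta_i''\le\mathrm e^4\beta_i$ on $[-1,1]$. On this interval,

$$|\psi_i'|\le C\ell,\qquad|\psi_i''|\le C\beta_i,\qquad|\psi_i'''|\le C\theta b\,\beta_i .$$

The first two bounds imply $\psi_i'(z)^2\le\psi_i'(\xi_i)^2+C\ell\beta_i$. By the chain rule and $\ell/u\le\theta b\le1$,

$$\sup_{|z|\le1}|g_i'''(z)|\le C\theta b\Big(\frac{\psi_i'(\xi_i)^2}{u^2}+\frac{\beta_i}u\Big).$$

We sum the two terms separately. With fresh uniform signs $\xi_i'$,

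$$\mathbb E\sum_i\psi_i'(\xi_i)^2=\mathbb E\Big(\mathrm D\tilde\Psi(N_t)\Big[\sum_i\xi_i'Y_i\Big]\Big)^2\le C\,\mathbb E\|N_0\|_{(s)}^2\le C\nu^2 .$$

Next, $\beta_i\le\mathrm e^4\,\xi_i\big(\vartheta_i'(\xi_i)-\vartheta_i'(0)\big)$ and $\mathbb E[\xi_i\vartheta_i'(0)]=0$. Therefore

$$\mathbb E\sum_i\beta_i\le\mathrm e^4\,\mathbb E\,\mathrm D\Theta(N_t)[N_t]\le C\nu .$$

Integrating over $t$ gives $\mathbb Eg(N)\le C\theta b\,(\nu^2/u^2+\nu/u)$. ∎

### Step III: Concentration

Let $\mathcal B=\{B\in\mathbb H_d:\|B\|_\infty\le1,\ \|B\|_1\le s\}$ and $v_s^2=\max_{B\in\mathcal B}\operatorname{Var}[\operatorname{tr}BN]$. Note that $v_s^2\le sv^2$.

Let $f$ be the supremum of $\operatorname{tr}B(M+N)$ over a fixed subset of $\mathcal B$, with $M$ deterministic. Talagrand's inequality [16, Thm. 1.4], with the variance estimate [17, Thm. 11.8], gives

$$\Pr[|f-\mathbb Ef|\ge t]\le C\exp\Big(-c\min\Big\{\frac{t^2}{v_s^2+\ell\nu},\ \frac t\ell\Big\}\Big). \tag{6}$$

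To accommodate the offset, split $M$ into $J$ equal deterministic summands and let $J\to\infty$. Integrating (6) gives $\operatorname{Var}f\le C(v_s^2+\ell\nu+\ell^2)$.

**Lemma 6.** *If $\Pr[\|N\|_{(s)}\le z]\ge q>0$, then $\nu\le C_q(z+\ell)$.*

*Proof.* Apply the Berry–Esseen theorem to the variable $\operatorname{tr}BN$ of variance $v_s^2$, whose summands are bounded by $\ell$. This gives $qv_s\le C(z+\ell)$. By Chebyshev's inequality, $\mathbb E\|N\|_{(s)}\le z+(\operatorname{Var}\|N\|_{(s)}/q)^{1/2}$. Together with the variance bound, these imply $\nu^2\le C_q\big((z+\ell)^2+\ell\nu\big)$. Solve for $\nu$. ∎

**Proposition 2.** *For $a\ge0$, let $\mathcal A_a$ be the event $\Psi(N)\le-\frac1{64}(\|N\|_{(s)}+a)$.*

*(a) If $\nu+a\ge C_\eta\,\ell\log(2d)$, then $\Pr[\mathcal A_a]\le\frac12+\eta$.*

*(b) If $\nu\ge C\ell\log(2d)$, then $\Pr[\mathcal A_a]\le C\mathrm e^{-c\Xi}$, where $\Xi=\min\{\nu^2/v_s^2,\ \nu/\ell\}$.*

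*Proof.* (a) Put $\mu=\nu+a$. For sufficiently small $\zeta=\zeta(\eta)>0$,

$$\Pr\big[\|N\|_{(s)}+a\le\zeta\mu\big]<\eta/2 .$$

Otherwise $a\le\zeta\mu$, and Lemma 6 with $q=\eta/2$ gives $\mu\le\zeta\mu+C_q(\zeta\mu+\ell)$. This is impossible when $\zeta$ and $\ell/\mu$ are small. Now apply Lemma 5 with $u=\zeta\mu/64$.

(b) We may assume that $\Xi$ exceeds a large constant. The variance bound then gives $\mathbb E\|N\|_{(s)}\ge\frac34\nu$. Put $u=\nu/512$. Apply (6) to $\|N\|_{(s)}$ and to the three terms of $\Psi$, using $W/210\in\mathcal B$. Outside an event of probability $C\mathrm e^{-c\Xi}$, both $\Psi(N)$ and $\|N\|_{(s)}$ are within $u$ of their means.

Lemma 5 gives $\Pr[\Psi(N)>-u]\ge\frac14$, so $\mathbb E\Psi(N)\ge-2u$. Outside the exceptional event, we thus have $\Psi(N)\ge-3u$ and $\|N\|_{(s)}/64\ge4u$. This excludes $\mathcal A_a$. ∎

## D. Proofs of the main results

*Proof of Theorem 1.* Set $\epsilon=\|\rho-\omega\|_1/14$ and take $W$ from Lemma 3(b). On the event in the theorem, Lemma 2 gives

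$$\Psi(N)\le-\tfrac14\epsilon-\tfrac18(f_++f_-).$$

Also $\kappa_s(\pm N)\le f_\pm+\operatorname{tr}\Delta_-$, so $\|N\|_{(s)}\le f_++f_-+14\epsilon$. The event is therefore contained in $\mathcal A_\epsilon$.

Since $\nu\ge s\tau$, we have $\nu/\ell\ge\tau/b$ and $\nu^2/v_s^2\ge\tau^2/(106v^2)$. Both claims follow from Proposition 2. ∎

**Theorem 4 (Arbitrary sample size).** *Let $t=C_\eta\, b\log(2d)$. Without any condition on $\tau$, the bound*

$$\|\hat\rho^{(0)}-\rho\|_1\le\max\big\{7D_K,\ 14\operatorname{tr}\min(\hat\rho^{(0)},t)\big\}$$

*fails with probability at most $(\frac12+\eta)^K$.*

*Proof.* Condition on $\omega=\hat\rho^{(0)}$ and keep the notation of the previous proof. Failure requires $\operatorname{tr}\min(\omega,t)<\epsilon$. In that case, the spectral projector of $\omega$ for eigenvalues below $t$ belongs to $\mathcal E$. Its complement has rank at most $\epsilon/t$. Hence

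$$\tfrac94s=\operatorname{tr}W\le s+\epsilon/t,$$

which gives $\epsilon\ge st=C_\eta\,\ell\log(2d)$. Proposition 2(a) now applies to each of the remaining runs. ∎

*Proof of Theorem 2.* The upper bound follows from Lemma 1. For the lower bound, it suffices to prove $\mathcal R\le C\epsilon$ whenever $\epsilon>0$ and

$$\Pr[\|\hat\rho_n-\rho\|_1\le2\epsilon]\ge\tfrac34 .$$

Since $\mathcal R\le1$, we may assume $\epsilon\le\frac49$.

Take $\omega=\rho$, so that $\Delta=0$. Use $W=W_0$ and $r$ from Lemma 3(a). By Lemma 2, with probability at least $\frac34$,

$$\Psi(N)\le\tfrac{17}4\epsilon-\tfrac18\|N\|_{(s)} .$$

Proposition 2(a) gives $\Pr[\mathcal A_0]\le\frac58$. So with probability at least $\frac18$, the last display holds while $\mathcal A_0$ fails. This forces $\|N\|_{(s)}\le39\epsilon$.

Lemma 6 yields $\nu\le C(\epsilon+\ell)$. The ratio $\ell/\nu\le b/\tau$ is small by assumption, so $\nu\le C\epsilon$. Finally, $r\le\frac94s$ implies

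$$\mathcal R\le\mathbb E\|N\|_{(r)}+\sigma_r(\rho)\le\tfrac94\nu+\tfrac94\epsilon\le C\epsilon .\qquad∎$$

## E. Concrete measurements

Let $V=n\sum_i\mathbb EY_i^2$, so that $\mathbb E\operatorname{tr}N^2=\operatorname{tr}V/n$. Expanding $N^4$ and using $\operatorname{tr}ABAB\le\operatorname{tr}A^2B^2$ gives

$$\mathbb E\operatorname{tr}N^4\le\big(b^2+3\|V\|_\infty/n\big)\operatorname{tr}V/n .$$

By Hölder's inequality,

$$d\tau=\mathbb E\|N\|_1\ge\frac{(\mathbb E\operatorname{tr}N^2)^{3/2}}{(\mathbb E\operatorname{tr}N^4)^{1/2}}\ge\frac{\operatorname{tr}V}{\sqrt{n\,(nb^2+3\|V\|_\infty)}} . \tag{7}$$

In the first three cases below, $\|X\|_\infty=d$. Hence $b=2d/n$, and $nb^2\le4d$ for $n\ge d$. The table follows by inserting the stated bounds into (7).

**2-designs.** Here $X=(d+1)|u\rangle\langle u|-\mathbb I$ and $\mathbb EX^2=(d-1)\rho+d\,\mathbb I$ [8]. Thus $\operatorname{tr}V\ge d^2$ and $\|V\|_\infty\le2d$. For 3-designs, $\operatorname{Var}[\operatorname{tr}AX]\le3\|A\|_2^2$ [18].

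**Pauli observables.** Measuring the Pauli matrix $P$ gives $X=\pm dP$. Thus $V=(d^2-d\operatorname{tr}\rho^2)\mathbb I$. Moreover, $n\operatorname{Var}[\operatorname{tr}AN]\le\sum_P(\operatorname{tr}AP)^2=d\|A\|_2^2$.

**Pauli bases.** Here $X=\bigotimes_j(3|u_j\rangle\langle u_j|-\mathbb I)$, so $\operatorname{tr}X^2=5^k$. Let $|P|$ be the weight of a Pauli matrix. Averaged over settings, the squared Frobenius norm of the conditional mean of $X$ is

$$\frac1d\sum_P3^{|P|}(\operatorname{tr}P\rho)^2\le3^k .$$

Hence $\operatorname{tr}V\ge5^k-3^k\ge\frac25\,5^k$. The variance computation in [8] gives

$$V\preceq\sum_{\alpha\subseteq[k]}2^{|\alpha|}\operatorname{tr}_\alpha(\rho)\otimes\mathbb I_\alpha\preceq3^k\,\mathbb I . \tag{8}$$

For a random setting, $\operatorname{Var}[\operatorname{tr}AX]\le2^k\|A\|_2^2$ [19]. Equal allocation can only reduce this variance.

For a Haar-random pure state, the standard norm bound for Gaussian matrices gives $\mathbb E\|\operatorname{tr}_\alpha\rho\|_\infty\le C(2^{-|\alpha|}+2^{|\alpha|-k})$. By (8), $\mathbb E\|V\|_\infty\le C\,2.5^k$. The matrix Bernstein inequality [20] and Lemma 1 with $r=1$ then give the average radius stated in Section III.

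**Arbitrary POVMs.** The variable $\operatorname{tr}AX$ estimates $\operatorname{tr}A\rho$ without bias for every state. By Kadison's inequality, its variance is at least $\operatorname{tr}\rho A^2-(\operatorname{tr}\rho A)^2$. Summing over an orthonormal basis of $\mathbb H_d$ gives $\operatorname{tr}V\ge d-1$. With $b=2R/n$, $n\ge R^2$ and $\|V\|_\infty\le\operatorname{tr}V$, inequality (7) yields $\tau\ge(14dn)^{-1/2}$. The stated sample-size condition follows.

## F. Proof of Theorem 3

Let $\rho=|0\rangle\langle0|$, $q=d-1$ and $J=d^2-1$. Fix a small $\zeta>0$ and let $S=\operatorname{diag}(1,\zeta,\dots,\zeta)\in\mathbb H_q$. Give traceless hermitian matrices the coordinates

$$H=\begin{pmatrix}-\operatorname{tr}B&y^\dagger\\ y&B\end{pmatrix}\ \longmapsto\ h=(y/\zeta,\ S^{-1}BS^{-1})\in\mathbb C^q\oplus\mathbb H_q\cong\mathbb R^J,$$

where the last identification is isometric. Write $h_j=\operatorname{tr}A_jH$ with $A_j$ hermitian and $\operatorname{tr}A_j\rho=0$. For small $w>0$, the matrices

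$$M_{j,\pm}=\frac{\mathbb I\pm wA_j}{2J}$$

form a tomographically complete POVM. Its outcomes are equiprobable under $\rho$.

Parametrize states as $\rho+w^{-1}\sqrt{J/n}\,H$. The allowed coordinates $h$ form compact convex sets $\mathcal S_n$ that increase with $n$. Their union is dense in the cone $\mathbb C^q\oplus\{B\succeq0\}$. Let $n_{j,\pm}$ be the counts and put $g_j=\sqrt{J/n}\,(n_{j,+}-n_{j,-})$. The vector $g$ converges in law to a standard Gaussian $(g',G)$.

The least-squares objective is an increasing affine function of $|g-h|^2$. Its minimizer is therefore the point $h_*\in\mathcal S_n$ nearest to $g$.

The log-likelihood ratio is concave. Uniformly on bounded sets, it satisfies

$$\sum_{j,\pm}n_{j,\pm}\log\big(1\pm\sqrt{J/n}\,h_j\big)=\langle g,h\rangle-\tfrac12|h|^2+o_P(1).$$

Within $\mathcal S_n$, the quadratic on the right drops by at least $z^2/2$ at distance $z$ from $h_*$. By concavity, every likelihood maximizer lies within $o_P(1)$ of $h_*$. Both estimators thus converge in law, in these coordinates, to $(g',G_+)$.

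The corresponding error matrix $H$ has $y=\zeta g'$ and $B=SG_+S$. As $\zeta\to0$, it tends to

$$\gamma\,\big(|1\rangle\langle1|-|0\rangle\langle0|\big),\qquad\gamma=(G_+)_{11}.$$

The variable $\gamma$ is a 1-Lipschitz function of $G$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\gamma\le1$. We have $\mathbb E\operatorname{tr}G^2=q^2$ and $\mathbb E\operatorname{tr}G^4\le3q^3$. Symmetry, unitary invariance and the Hölder bound in (7) yield

$$\mathbb E\gamma=\frac{\mathbb E\|G\|_1}{2q}\ge\sqrt{q/12}.$$

Put $z=\sqrt{2(K+1)/\delta}$. With probability at least $1-\delta/2$, all $K+1$ independent copies of $\gamma$ lie within $z$ of their mean. On this event, the limiting ratio of error to spread is at least $(\sqrt{q/12}-z)/(2z)$. For large $d$, this strictly exceeds $c_{K,\delta}\sqrt d$. The event in the theorem is open, so the claim follows by taking first $\zeta$ small and then $n$ large. ∎
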